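# IS ONE SCALE ENOUGH? A SHORT PROOF OF THE KERL CONCENTRATION BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

KERL scores actions with kernel mean embeddings and computes these scores from $m$ random Fourier features. Its main guarantee bounds the resulting error uniformly at rate $m^{-1/2}$, with logarithmic dependence on the diameter of the goal space. The guarantee is inherited from a theorem of Sriperumbudur and Szabó, whose proof uses Dudley's entropy integral. This note proves it without chaining. On a small ball, the centered cosines can be replaced one at a time by linear functions, whose supremum is explicit. The bounded differences inequality and a union bound over one cover then finish the proof. The hypotheses are unchanged, and the constant $h$ in the guarantee is divided by at least 14. The argument also applies to the cosine-bias features that KERL uses by default.

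## 1 INTRODUCTION

Goal-conditioned reinforcement learning needs a way to judge whether an action leads toward a desired goal. KERL (Anonymous, 2026; cited below as [KERL]) does this by embedding the distribution of future goals in a reproducing kernel Hilbert space and comparing it with the embedding of the goal. In computations, random Fourier features (Rahimi & Recht, 2007) stand in for the kernel. The main theoretical result, [KERL, Lemma 3.1], shows that this substitution is accurate for all states, actions and goals at once.

The difficulty in that result is to bound the kernel error uniformly. A fine net with a pathwise Lipschitz estimate loses a factor $\sqrt{\log m}$, because the mesh must shrink as $m$ grows. A contraction argument over the whole domain has the right rate in $m$, but is linear in the diameter. Sriperumbudur & Szabó (2015) avoid both losses by chaining, and [KERL] cites their theorem.

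The first contribution of this note (Secs. 2 and 3) is a proof that uses **a single cover whose radius does not depend on $m$**. The union bound runs over the suprema on the balls of the cover, rather than over the values at their centers. Each supremum has a small mean, by a three-line comparison with a linear function. The only result quoted is the bounded differences inequality, which the earlier proof also uses. Dudley's theorem, covering numbers in a random metric, the entropy integral and the separate symmetrization step all disappear.

The second contribution (Sec. 4) is a set of short consequences, including the rate $m^{-1/2}$ for cosine-bias features, for which [KERL] states $\sqrt{m^{-1}\log m}$. The ingredients have classical origins, which App. A credits. The proof of the main theorem is in Apps. B.1–B.3.

## 2 THE RANDOM-FEATURE ERROR

This section fixes the setting and expresses the errors of both KERL scores through one random variable.

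**Problem setting.** The goal space $\mathcal G\subset\mathbb R^d$ has diameter $0<|\mathcal G|<\infty$. The kernel $k$ is normalized, continuous, shift-invariant and positive definite. Its spectral probability measure $\Lambda$ on $\mathbb R^d$ satisfies

$$k(g,g')=\mathbb E_{\omega\sim\Lambda}\cos\big(\omega^\top(g-g')\big),\qquad \sigma^2=\mathbb E_{\omega\sim\Lambda}\|\omega\|^2<\infty. \tag{1}$$

For independent $\omega_1,\dots,\omega_m\sim\Lambda$, the sine–cosine features are $\mathbf z(g)=m^{-1/2}(\cos\omega_i^\top g,\ \sin\omega_i^\top g)_{i\le m}$. They define

$$\hat k(g,g')=\mathbf z(g)^\top\mathbf z(g')=\frac1m\sum_{i=1}^m\cos\big(\omega_i^\top(g-g')\big).$$

We may take $\Lambda$ to be symmetric, since averaging it with its reflection changes none of $k$, $\sigma$ and the law of $\hat k$.

**Evaluation metrics.** Let $\psi(g)=k(g,\cdot)$ be the feature map into the Hilbert space $\mathcal H$ of $k$. For a probability measure $\rho$ on $\mathcal G$, put $\mu_\rho=\int\psi\,d\rho$ and

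$$\mathcal K(\rho,g)=\langle\mu_\rho,\psi(g)\rangle_{\mathcal H},\qquad \mathcal K_{\rm MMD}(\rho,g)=-\|\mu_\rho-\psi(g)\|_{\mathcal H}^2 .$$

Define $\hat{\mathcal K}$ and $\hat{\mathcal K}_{\rm MMD}$ in the same way with $\mathbf z$ in place of $\psi$. KERL's scores at $(s,a,g)$ are obtained by taking $\rho$ to be its posterior-averaged goal occupancy $\rho^\pi(\cdot\mid s,a)$. A bound uniform in $(\rho,g)$ is therefore uniform in $(s,a,g)$, even for a policy trained on the sampled features.

**Reduction to the kernel.** Write $\Delta=\hat k-k$ and $\epsilon_m=\sup_{\mathcal G\times\mathcal G}|\Delta|$. Let $U,U'$ be independent with law $\rho$. Expanding the inner products, as in [KERL], gives

$$
\begin{aligned}
(\hat{\mathcal K}-\mathcal K)(\rho,g)&=\mathbb E_U\Delta(U,g),\\
(\hat{\mathcal K}_{\rm MMD}-\mathcal K_{\rm MMD})(\rho,g)&=2\,\mathbb E_U\Delta(U,g)-\mathbb E_{U,U'}\Delta(U,U')-\Delta(g,g).
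\end{aligned}\tag{2}
$$

Since $\Delta(g,g)=0$, these errors are at most $\epsilon_m$ and $3\epsilon_m$ in absolute value. All suprema of errors in this note are continuous functions of the sampled frequencies and phases, and hence measurable.

## 3 BOUNDING $\epsilon_m$ VIA A SINGLE COVER

### 3.1 Concentration bounds

For a radius $r>0$, set

$$h_r=2\sigma r+\sqrt{2d\log(1+2|\mathcal G|/r)+2\log2}. \tag{3}$$

**Theorem 3.1.** *In the setting of Sec. 2, for all $m\ge1$ and $r,\tau>0$,*

$$
\begin{aligned}
\Pr\Big(\sup_{\rho,g}|\hat{\mathcal K}-\mathcal K|\ge\frac{h_r+\sqrt{2\tau}}{\sqrt m}\Big)&\le e^{-\tau},\\
\Pr\Big(\sup_{\rho,g}|\hat{\mathcal K}_{\rm MMD}-\mathcal K_{\rm MMD}|\ge3\,\frac{h_r+\sqrt{2\tau}}{\sqrt m}\Big)&\le e^{-\tau}.
\end{aligned}\tag{4}
$$

*For $r=1/(1+\sigma)$ one has $h_r\le h/14$, where*

$$h=32\sqrt{2d\log(2|\mathcal G|+1)}+32\sqrt{2d\log(\sigma+1)}+16\sqrt{2d/\log(2|\mathcal G|+1)}.$$

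*In particular, (4) holds with $h$ in place of $h_r$, which gives [KERL, Lemma 3.1].*

The proof is in App. B.3 and rests on the next two statements. As an example, take the Gaussian kernel of unit bandwidth with $d=2$ and $|\mathcal G|=10$. Then $h\approx190$, while $h_r\approx5.3$ at the radius above.

### 3.2 The mean on one ball

Allowing a phase lets one statement cover both signs of the error and both feature maps. Let $(\omega_i,\beta_i)_{i\le m}$ be independent copies of a pair $(\omega,\beta)\in\mathbb R^d\times\mathbb R$ with $\omega\sim\Lambda$. Define

$$c(x)=\mathbb E\cos(\omega^\top x+\beta),\qquad S(x)=\sum_{i=1}^m\big[\cos(\omega_i^\top x+\beta_i)-c(x)\big].$$

The function $S$ is continuous, and $|S|\le2m$. Replacing $\beta$ by $\beta+\pi$ turns $S$ into $-S$.

**Lemma 3.2.** *For every closed ball $B$ of radius $r$, with any center,*

$$\mathbb E\sup_{x\in B}S(x)\le2\sigma r\sqrt m .$$

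The proof is in App. B.1. A pathwise Lipschitz estimate would give order $\sigma rm$. The lemma keeps the cancellation between summands, and this is why $r$ need not shrink with $m$.

### 3.3 From one ball to the whole domain

**Proposition 3.3.** *For every closed ball $B$ of radius $|\mathcal G|$ and all $r,\tau>0$,*

$$\Pr\Big(\sup_{x\in B}|S(x)|\ge\sqrt m\,\big(h_r+\sqrt{2\tau}\big)\Big)\le e^{-\tau}.$$

The proof is in App. B.2. The first term of $h_r$ is the mean from Lemma 3.2, and the second pays for the number of balls.

## 4 FURTHER BOUNDS AND RECONSTRUCTION OF $\rho$

Theorem 3.1 does not depend on this section.

### 4.1 What else does the same cover give?

KERL's default features are $\mathbf z(g)=\sqrt{2/m}\,(\cos(\omega_i^\top g+b_i))_{i\le m}$. The biases $b_i$ are uniform on $[0,2\pi]$, independent of each other and of the frequencies.

**Proposition 4.1.** *Let $r,\tau>0$.*

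*(i) For sine–cosine features, $\mathbb E\epsilon_m\le h_r/\sqrt m$, and the second threshold in (4) can be lowered to $(3h_r+2\sqrt{2\tau})/\sqrt m$.*

*(ii) For cosine-bias features, the errors of the two metrics are at most $\epsilon_m$ and $4\epsilon_m$, and*

$$\Pr\Big(\epsilon_m\ge2\,\frac{h_r+\sqrt{2\tau}}{\sqrt m}\Big)\le e^{-\tau}.$$

The proof is in App. B.4.

### 4.2 Occupancy reconstruction

Write $\mathrm{MMD}_k(\nu,\rho)=\|\mu_\nu-\mu_\rho\|_{\mathcal H}$, and likewise for $\hat k$. Partition $\mathcal G$ into finitely many cells of positive volume and diameter at most $\delta$. KERL reconstructs $\rho$ as a minimizer $\hat\rho$ of $\mathrm{MMD}_{\hat k}(\cdot,\rho)$ among mixtures of the uniform laws on the cells.

**Proposition 4.2.** *For either feature map and every $\rho$,*

$$\mathrm{MMD}_k(\hat\rho,\rho)\le4\sqrt{\epsilon_m}+\sigma\delta .$$

*Hence the left side tends to zero in probability as $m\to\infty$ and $\delta\to0$.*

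This recovers [KERL, Proposition 4.2]. The deduction in App. B.5 follows theirs, with the bounds above replacing the cited uniform convergence results.

## 5 CONCLUSION

The KERL concentration bounds follow from a comparison of cosines with linear functions, applied on the balls of one fixed cover. The comparison gives the rate $m^{-1/2}$, and the cover gives the logarithmic dependence on the diameter.

**Limitations.** As in [KERL], the theorem requires $\sigma<\infty$, which excludes the Laplace kernel. It controls the error due to the features and leaves aside the error of the learned critic. The constant $h_r$ is not claimed to be optimal (see App. A).

## A RELATED WORK

**Uniform bounds for random Fourier features.** Rahimi & Recht (2007) introduced the net argument for these features, and Sutherland & Schneider (2015) sharpened it for both feature maps. That argument carries a factor $\sqrt{\log m}$. The closest earlier result is Theorem 1 of Sriperumbudur & Szabó (2015), the source of the constant $h$. Its proof applies bounded differences to the global supremum, symmetrizes, and estimates Dudley's integral in the empirical $L^2$ metric. Proposition 3.3 with $\beta=0$, together with $h_r\le h$, reproves that theorem.

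**The preprint version of KERL.** Nguimatsia Tiofack et al. (2026, Theorem 3.1) state a numerically sharper form of the lemma proved here. The deviation term $2\sqrt{2\tau}$ in Proposition 4.1(i) appears there first. Their leading term, as I read it, is $\frac{17}{16}\sqrt{d\log(1+128\sigma|\mathcal G|)}$. As $\sigma|\mathcal G|\to\infty$ this is smaller than the leading term of (3) by a factor of about $1.33$, and I do not claim that constant. Their proof introduces random signs and conditions on the frequencies. I have seen only excerpts of it, so the comparison of proofs in Sec. 1 refers to Sriperumbudur & Szabó.

**Symmetrization and contraction.** The inequality in Lemma 3.2 also follows from symmetrization (Giné & Zinn, 1984) and the contraction principle (Ledoux & Talagrand, 1991). Replacing one summand at a time and comparing two points is the standard way to prove contraction; see also Meir & Zhang (2003). App. B.1 merges the two steps by using an independent copy of the maximizer and the symmetry of $\Lambda$. Rademacher bounds over a whole domain were used for random features by Rahimi & Recht (2008), and for empirical characteristic functions by Bahmani (2020). Sriperumbudur & Szabó remark that adapting the former would give a linear dependence on the diameter.

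**Unions of function classes.** It is a known device to bound a supremum over a union by the largest mean plus a concentration term; see Maurer et al. (2014) and Golowich et al. (2017). The contribution here is to apply it to balls of radius about $1/\sigma$, where contraction costs only a constant, and to observe that this yields the full chaining bound.

## B PROOFS OF THE RESULTS

The following is the only external result used.

**Bounded differences inequality** (McDiarmid, 1989; Boucheron et al., 2013, Theorem 6.2 and its proof). *Let $F$ be a measurable function of $m$ independent random variables. Suppose that changing any one argument changes $F$ by at most $2a/\sqrt m$. Then, for all $u,\lambda>0$,*

$$\Pr(F\ge\mathbb EF+au)\le e^{-u^2/2},\qquad \mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2a^2/2}. \tag{5}$$

The main theorem needs only the first of these inequalities.

### B.1 Proof of Lemma 3.2

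Let $T\subset B$ be finite and nonempty. We first show that, for every function $A:T\to\mathbb R$,

$$\mathbb E\max_{x\in T}\big[A(x)+\cos(\omega^\top x+\beta)-c(x)\big]\le\mathbb E\max_{x\in T}\big[A(x)+2\omega^\top x\big]. \tag{6}$$

Let $X$ be the maximizer on the left, with ties broken by a fixed order on $T$. Let $Y$ have the same law as $X$ and be independent of $(\omega,\beta)$. Then $\mathbb EA(X)=\mathbb EA(Y)$ and $\mathbb Ec(X)=\mathbb Ec(Y)=\mathbb E\cos(\omega^\top Y+\beta)$. So the left side of (6) equals

$$
\begin{aligned}
&\mathbb E\Big[\tfrac12A(X)+\tfrac12A(Y)+\cos(\omega^\top X+\beta)-\cos(\omega^\top Y+\beta)\Big]\\
&\quad\le\tfrac12\,\mathbb E\Big[A(X)+A(Y)+2\,|\omega^\top X-\omega^\top Y|\Big]\\
&\quad\le\tfrac12\,\mathbb E\Big[\max_{x\in T}\big(A(x)+2\omega^\top x\big)+\max_{x\in T}\big(A(x)-2\omega^\top x\big)\Big].
\end{aligned}
$$

The first inequality holds because the cosine is 1-Lipschitz. For the second, use whichever of $X,Y$ has the larger inner product with $\omega$ in the first maximum, and the other point in the second. Since $\omega$ is symmetric, the two maxima have the same mean. This proves (6).

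Now apply (6) to the summands $j=1,\dots,m$ of $S$ in turn. At step $j$, condition on all pairs except the $j$-th and take

$$A(x)=\sum_{i<j}2\omega_i^\top x+\sum_{i>j}\big[\cos(\omega_i^\top x+\beta_i)-c(x)\big].$$

After $m$ steps every summand is linear. The vector $V=\sum_i\omega_i$ satisfies $\mathbb EV=0$ and $\mathbb E\|V\|^2=m\sigma^2$. If $x_0$ is the center of $B$, then

$$\mathbb E\max_TS\le2\,\mathbb E\max_{x\in T}V^\top x\le2\,\mathbb E\big[V^\top x_0+r\|V\|\big]\le2\sigma r\sqrt m .$$

Finally, let $T$ increase to a countable dense subset of $B$. Since $S$ is bounded and continuous, monotone convergence gives the lemma. ■

### B.2 Proof of Proposition 3.3

Choose a maximal set of points of $B$ with pairwise distances greater than $r$. The balls of radius $r/2$ around them are disjoint and lie in a ball of radius $|\mathcal G|+r/2$. Comparing volumes shows that there are $N\le(1+2|\mathcal G|/r)^d$ points. By maximality, the closed balls $B_1,\dots,B_N$ of radius $r$ around them cover $B$.

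Consider the $2N$ variables

$$F_j^\pm=m^{-1/2}\sup_{x\in B_j}\big(\pm S(x)\big).$$

Each has mean at most $2\sigma r$, by Lemma 3.2 with phase $\beta$ or $\beta+\pi$. Each changes by at most $2/\sqrt m$ when one pair $(\omega_i,\beta_i)$ changes. Their maximum is at least $m^{-1/2}\sup_B|S|$. By (5) with $a=1$ and a union bound,

$$\Pr\Big(m^{-1/2}\sup_B|S|\ge2\sigma r+u\Big)\le2Ne^{-u^2/2}.$$

Take $u=\sqrt{2\log(2N)}+\sqrt{2\tau}$. The right side is then at most $e^{-\tau}$, and $2\sigma r+u\le h_r+\sqrt{2\tau}$. ■

### B.3 Proof of Theorem 3.1

With $\beta=0$ we have $\Delta(g,g')=S(g-g')/m$, and $\|g-g'\|\le|\mathcal G|$. Proposition 3.3, applied to the ball centered at the origin, gives

$$\Pr\Big(\epsilon_m\ge\frac{h_r+\sqrt{2\tau}}{\sqrt m}\Big)\le e^{-\tau}.$$

Both bounds in (4) now follow from (2).

To compare the constants, put $r=1/(1+\sigma)$, $L=\log(2|\mathcal G|+1)$ and $M=\log(\sigma+1)$. Then $1+2|\mathcal G|/r\le e^{L+M}$ and $2\sigma r+\sqrt{2\log2}<3.2$, so

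$$h_r\le3.2+\sqrt{2dL}+\sqrt{2dM}.$$

On the other hand, $\sqrt L+1/\sqrt L\ge2$ gives

$$h\ge32\sqrt{2}+16\sqrt{2dL}+32\sqrt{2dM}\ge14\,h_r .\qquad\blacksquare$$

### B.4 Proof of Proposition 4.1

For the variables of App. B.2, Jensen's inequality and (5) give

$$\exp\Big(\lambda\,\mathbb E\max_{j,\pm}F_j^\pm\Big)\le\sum_{j,\pm}\mathbb Ee^{\lambda F_j^\pm}\le2Ne^{2\lambda\sigma r+\lambda^2/2}.$$

Choosing $\lambda=\sqrt{2\log(2N)}$ shows that, for every ball $B$ of radius $|\mathcal G|$,

$$\mathbb E\sup_B|S|\le h_r\sqrt m. \tag{7}$$

(i) Eq. (7) with $\beta=0$ gives $\mathbb E\epsilon_m\le h_r/\sqrt m$. By (2), the variable $F=\sqrt m\,\sup_{\rho,g}|\hat{\mathcal K}_{\rm MMD}-\mathcal K_{\rm MMD}|$ has mean at most $3h_r$. Moreover,

$$-\hat{\mathcal K}_{\rm MMD}(\rho,g)=\frac1m\sum_{j=1}^m\Big|\int e^{\mathrm i\omega_j^\top v}\,d\rho(v)-e^{\mathrm i\omega_j^\top g}\Big|^2,$$

and each squared modulus lies in $[0,4]$. Apply (5) to $F$ with $a=2$ and $u=\sqrt{2\tau}$.

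(ii) Eq. (2) still holds. The diagonal term need not vanish, which accounts for the factor 4. Next,

$$2\cos(\omega^\top g+b)\cos(\omega^\top g'+b)=\cos\big(\omega^\top(g-g')\big)+\cos\big(\omega^\top(g+g')+2b\big),$$

and the last term has mean zero. Thus $m\Delta(g,g')=S_0(g-g')+S_1(g+g')$, where $S_0$ and $S_1$ are the processes of Sec. 3.2 with phases $0$ and $2b$.

Fix $g_0\in\mathcal G$. The two arguments lie in the balls of radius $|\mathcal G|$ centered at $0$ and $2g_0$, so (7) gives $\mathbb E[\sqrt m\,\epsilon_m]\le2h_r$. Each summand of $m\hat k$ lies in $[-2,2]$. Apply (5) to $\sqrt m\,\epsilon_m$ with $a=2$ and $u=\sqrt{2\tau}$. ■

### B.5 Proof of Proposition 4.2

For probability measures $\nu,\rho$ on $\mathcal G$,

$$\big|\mathrm{MMD}_{\hat k}^2(\nu,\rho)-\mathrm{MMD}_k^2(\nu,\rho)\big|=\Big|\iint\Delta\;d(\nu-\rho)\,d(\nu-\rho)\Big|\le4\epsilon_m .$$

The two distances therefore differ by at most $2\sqrt{\epsilon_m}$. Let $\bar\rho$ spread the $\rho$-mass of each cell uniformly over that cell. By the minimality of $\hat\rho$,

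$$\mathrm{MMD}_k(\hat\rho,\rho)\le2\sqrt{\epsilon_m}+\mathrm{MMD}_{\hat k}(\bar\rho,\rho)\le4\sqrt{\epsilon_m}+\mathrm{MMD}_k(\bar\rho,\rho).$$

By (1) and $2(1-\cos t)\le t^2$, we have $\|\psi(g)-\psi(g')\|_{\mathcal H}\le\sigma\|g-g'\|$. Draw $U\sim\rho$, and then $\bar U$ uniformly from the cell containing $U$. Since $\bar U\sim\bar\rho$ and $\|U-\bar U\|\le\delta$,

$$\mathrm{MMD}_k(\bar\rho,\rho)\le\mathbb E\|\psi(\bar U)-\psi(U)\|_{\mathcal H}\le\sigma\delta .$$

Finally, $\epsilon_m\to0$ in probability by Proposition 4.1. ■
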